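\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IW}{\mathbb{W}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\IL}{\mathbb{L}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\Ii}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf Multiplicative deconvolution under a fixed copula:\\[.5ex]
when are the i.i.d.\ rates optimal?}\\[2ex]
Claude. Autonomous unpublished manuscript
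\end{center}

\begin{abstract}
We consider the marginal survival function of a positive stationary process observed with i.i.d.\ multiplicative errors. Rates obtained under weak dependence are usually called optimal because they match lower bounds for independent data. We ask for the minimax rate when the copula of the process is fixed and known.

For ordinary smooth errors of degree $\gamma\ge1$ and Mellin-Sobolev regularity $s\ge1$, we prove that the i.i.d.\ rate is the exact minimax rate under \emph{every} Markov copula of finite order whose transition density is bounded away from zero and infinity. No smoothness of the copula is needed.

For supersmooth errors the corresponding statement is false. We construct an infinitely differentiable Markov copula, arbitrarily close to independence, under which the minimax risk for log-normal, Gamma or Weibull errors is $\exp(-(\log n)^{1/2+o(1)})$ instead of a power of $\log n$. No Markov copula with bounded transition density improves the exponent $1/2$. Finally, we give a non-Markov $\beta$-mixing copula under which one polynomial rate is attainable for all errors with finite mean.
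\end{abstract}

{\footnotesize
\noindent\emph{Keywords:} Survival function, Multiplicative measurement errors, Markov copula, Hidden Markov model, Minimax lower bound, Entropy numbers\\
\emph{MSC 2020 subject classifications:} Primary 62G05; secondary 62C20, 62M05, 62N02.}

\section{Introduction}

Let $(X_j)_{j\in\IZ}$ be a strictly stationary process with values in $\IR_+=(0,\infty)$. Our aim is to recover its marginal survival function $S$ from
\[
Y_j=X_jU_j,\qquad j=1,\dots,n,
\]
where the errors $U_j>0$ are i.i.d., independent of $(X_j)$, and have a known density $g$.

Brenner Miguel and Phandoidaen \cite{BP} estimate $S$ by a spectral cut-off of the inverse Mellin transform, building on \cite{BG,BCJ}. When $S$ has regularity $s$ and the Mellin transform of $g$ decays like $|t|^{-\gamma}$, $\gamma>1/2$, they obtain the rate $n^{-2s/(2s+2\gamma-1)}$ for independent signals, $\beta$-mixing signals and Bernoulli shifts. Their lower bound concerns independent signals only. The situation is similar for additive errors, where upper bounds under dependence \cite{Masry,CDT,Kulik} are compared with the i.i.d.\ lower bounds of \cite{CH,Fan}. Later developments include unknown error densities \cite{BJS} and shape constraints for dependent data \cite{Anevski}.

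An i.i.d.\ lower bound proves optimality over any class of processes that contains the independent ones. It says nothing about a process that is actually dependent. This matters, because the estimators above ignore the order of the observations, whereas the neighbours of $Y_j$ carry information on $X_j$ that has not passed through the error $U_j$. Such information is known to be valuable elsewhere. It identifies an unknown error law \cite{GLL}, it allows averaging when a diffusion is sampled at high frequency \cite{MS}, and it allows small bounded noise to be removed from deterministic orbits \cite{LN}. We are not aware of earlier work that decides whether a mixing dependency, fixed as $n$ grows, can change the minimax rate of deconvolution. This is the question treated here.

\paragraph{Fixing the dependency}
We separate the dependency from the marginal law by writing
\begin{equation}\label{eq:model}
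X_j=Q(V_j),
\end{equation}
where $Q$ is the quantile function belonging to $S$ and $V=(V_j)_{j\in\IZ}$ is stationary with uniform marginals on $(0,1)$. Every stationary process with continuous $S$ has this form. The law of $V$ is its \emph{copula}; see \cite{DNO,CF} for Markov models of this type. We fix the copula and disclose it to the statistician. For a class $\mathbb F$ of survival functions put
\[
\sR_n(V,\mathbb F):=\inf_{\widehat S}\sup_{S\in\mathbb F}\IE\big(\|\widehat S-S\|^2\big),
\]
where $\|\cdot\|$ is the norm of $\IL^2(\IR_+)$ and $\widehat S$ may depend on $Y_1,\dots,Y_n$, on $g$ and on the copula. A lower bound for $\sR_n$ applies a fortiori when the copula is unknown.

\paragraph{Markov and Gaussian copulas}
Our main assumption is the usual two-sided condition from the theory of hidden Markov models, cf.\ \cite{DMR}.
\begin{itemize}
\item[\textbf{(M)}] $V$ is a Markov chain of some order $p\in\IN$, and the conditional density of $V_j$ given the preceding $p$ values lies between two positive constants.
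\end{itemize}
This density is only required to be measurable. Gaussian copulas have unbounded densities, so we treat them separately.
\begin{itemize}
\item[\textbf{(N)}] $V_j=\Phi(Z_j)$, where $\Phi$ is the standard normal distribution function and $(Z_j)$ is a stationary standard Gaussian process with spectral density bounded away from zero.
\end{itemize}

Our contributions are the following.
\begin{itemize}
\item For ordinary smooth errors and $s,\gamma\ge1$, the rate of \cite{BP} is optimal under each single copula satisfying \textbf{(M)}. For bounded errors the lower bound also holds under \textbf{(N)} (Theorem \ref{thm:os} and Corollary \ref{cor:os}).
\item There is a smooth copula satisfying \textbf{(M)} under which the risk is at most of order $\exp(-c\sqrt{\log n}/\log\log n)$ for all errors with finite mean. For log-normal errors the i.i.d.\ rate is therefore far from optimal (Theorem \ref{thm:fast}).
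\item For a class of smooth errors that includes the log-normal, Gamma and Weibull laws, the risk is at least $\exp(-C\sqrt{\log n\log\log n})$ under every Markov copula with bounded transition density (Theorem \ref{thm:ss}).
\item In both lower bounds, the Markov assumption cannot be replaced by $\beta$-mixing with summable coefficients (Proposition \ref{prop:beta}).
\end{itemize}

The classical lower bounds perturb $S$ by oscillations that the error smooths out. A copula can convert such oscillations into low frequencies of the joint law of several observations, and this is how the fast rates arise. For Markov copulas we therefore do not write down the least favourable hypotheses. We bound the size of the whole family of hidden Markov laws and obtain the hypotheses by a pigeonhole or an antipodal argument. Comparing entropies to prove instability is an idea from deterministic inverse problems \cite{Mandache,KRS}, and the use of the Borsuk-Ulam theorem follows \cite{DHM}. The main new step is to obtain the size bound, with the exact exponent in the ordinary smooth case, uniformly in the length of the series and for a merely measurable transition density. We also use the splitting technique of \cite{Nummelin} and, for the fast rate, Boolean cumulants \cite{SW}.

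Section \ref{sec:minimax} contains the minimax theory for ordinary smooth errors. Section \ref{sec:fast} describes the faster rates that dependence allows, and their limits. All longer proofs are collected in the Appendix, Section \ref{sec:app}.

\section{Minimax}\label{sec:minimax}

\paragraph{Mellin transform and regularity}
Let $\IS(L)$ be the set of survival functions of positive random variables with $\IE(X)\le L$. For $S\in\IS(L)$ let $\mathcal M_{1/2}[S](t):=\int_0^\infty x^{-1/2+it}S(x)dx$. Following \cite{BP}, we consider for $s>0$ the Mellin-Sobolev ellipsoid
\[
\IW^s(L):=\Big\{S\in\IS(L):\ \int_\IR(1+t^2)^s|\mathcal M_{1/2}[S](t)|^2dt\le L\Big\}.
\]
Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $S$.

Ordinary smoothness of degree $\gamma$ is expressed by two conditions, required for all $t\in\IR$:
\begin{align}
&|\IE(U^{1/2+it})|\ge c(1+|t|)^{-\gamma},\tag*{\textbf{[G1]}}\\
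&\IE(U^{b})<\infty\quad\text{and}\quad|\IE(U^{b+it})|\le C(1+|t|)^{-\gamma}\quad\text{for }b\in\{-1/2,1\}.\tag*{\textbf{[G2]}}
\end{align}
For bounded $U$, the bound for $b=1$ follows from that for $b=-1/2$ by the Phragm\'en-Lindel\"of principle. Hence \textbf{[G2]} is implied by the assumptions of the i.i.d.\ lower bound \cite[Theorem 2.9]{BP}. Both conditions hold for multiplicative censoring, with $\gamma=1$, and for $\mathrm{Beta}(1,\gamma)$ errors with $\gamma\in\IN$.

\paragraph{Upper bound}
The following statement is a direct consequence of \cite{BP}.

\begin{prop}\label{prop:up}
Let $\IE(U)<\infty$ and let \textbf{[G1]} hold with $\gamma>1/2$. Assume \textbf{(M)}, or \textbf{(N)} with absolutely summable correlations. Then the spectral cut-off estimator of \cite{BP} with cut-off $k=n^{1/(2s+2\gamma-1)}$ has risk at most $Cn^{-2s/(2s+2\gamma-1)}$ on $\IW^s(L)$.
\end{prop}

Indeed, \cite[Theorem 2.2]{BP} bounds the risk by $Ck^{-2s}+Ck^{2\gamma-1}/n$ plus the integrated variance of the empirical survival function of $X_1,\dots,X_n$. We have $\sum_j|\Cov(\Ii_{X_0>x},\Ii_{X_j>x})|\le CS(x)$, by uniform ergodicity under \textbf{(M)} and by Gebelein's inequality under \textbf{(N)}. So the last term is at most $CL/n$.

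\paragraph{Lower bound}
Our first main result shows that no estimator improves this rate by exploiting the dependency.

\begin{thm}\label{thm:os}
Let $s\ge1$ and let \textbf{[G2]} hold with $\gamma\ge1$. Assume either that $V$ satisfies \textbf{(M)}, or that $V$ satisfies \textbf{(N)} and $U$ is bounded. Then there are $L_s>0$ and $c=c(V,g,s,\gamma)>0$ such that for all $L\ge L_s$ and $n\in\IN$,
\[
\sR_n(V,\IW^s(L))\ge c\,n^{-2s/(2s+2\gamma-1)}.
\]
\end{thm}

\begin{cor}\label{cor:os}
Let $s,\gamma\ge1$ and $L\ge L_s$, and assume \textbf{[G1]} and \textbf{[G2]}. For every copula satisfying \textbf{(M)},
\[
\sR_n(V,\IW^s(L))\asymp n^{-2s/(2s+2\gamma-1)},
\]
and the rate is attained by an estimator that does not use the copula. The same holds under \textbf{(N)} if $U$ is bounded and the correlations are absolutely summable.
\end{cor}

The idea behind the Markov case is as follows. The transition operator is the sum of an operator of finite rank and a small one. Through this decomposition, the law of arbitrarily many observations is determined by matrices of functions of $l$ consecutive observations, whose size decays geometrically in $l$ with a ratio that we may choose. A perturbation of $S$ enters these functions through a tensor product of smoothing operators. One factor has order $\gamma-1$ and all others have order $\gamma$. The roughest factor alone determines the order of the entropy, which is therefore the same as for independent data.

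\section{Faster rates}\label{sec:fast}

For independent signals and log-normal errors, only powers of $\log n$ are attainable over Sobolev classes \cite{CH,Fan}. Theorem \ref{thm:os} might suggest that this persists under \textbf{(M)}. It does not, even when the dependency is very weak and very smooth.

\begin{thm}\label{thm:fast}
For every $\epsilon\in(0,1/2]$ there is a first order Markov chain $V^*$ with uniform marginals and transition density $c^*\in C^\infty([0,1]^2)$, $\|c^*-1\|_\infty\le\epsilon$, with the following property. For every error density with $\IE(U)<\infty$, every $L>0$ and all large $n$,
\[
\sR_n(V^*,\IS(L))\le C\exp\Big(-c\,\frac{\sqrt{\log n}}{\log\log n}\Big),
\]
where $c>0$ is a numerical constant. The estimator uses $g$ only through $\IE(U^{1/2})$.
\end{thm}

No regularity of $S$ is assumed here. The copula is built so that each Fourier coefficient of $Q^{1/2}$ can be read from a joint cumulant of the $Y_j^{1/2}$ at a pattern of lags of its own.

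\paragraph{The limit of the gain}
Let $\varphi$ be the density of $\log U$. We assume that $\varphi\in C^\infty(\IR)$ and that for some $b>0$,
\begin{equation}
\|\varphi^{(j)}\|_1\le(1+j)^{bj}\quad\text{for all }j\in\IN.\tag*{\textbf{[G3]}}
\end{equation}
By Cauchy's formula this holds for log-normal, Gamma and Weibull errors.

\begin{thm}\label{thm:ss}
Let $s>0$ and assume \textbf{[G3]}. Let $V$ be a Markov chain of finite order with bounded transition density. Then there are $L_s,C>0$ such that for $L\ge L_s$ and all large $n$,
\[
\sR_n(V,\IW^s(L))\ge\exp\big(-C\sqrt{\log n\,\log\log n}\big).
\]
\end{thm}

\begin{cor}
Assume \textbf{[G3]} and $\IE(U)<\infty$, and let $s>0$, $L\ge L_s$. Then
\[
\sR_n(V^*,\IW^s(L))=\exp\big(-(\log n)^{1/2+o(1)}\big),
\]
and $1/2$ is the largest exponent possible for a Markov copula of finite order with bounded transition density. In particular, none of these copulas allows a polynomial rate.
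\end{cor}

\paragraph{Beyond the Markov property}
Mixing conditions suffice for the upper bounds in \cite{BP}. They do not suffice for lower bounds.

\begin{prop}\label{prop:beta}
There is a stationary process $V^\circ$ with uniform marginals and $\beta$-mixing coefficients $O(k^{-2})$ such that $\sR_n(V^\circ,\IS(L))\le Cn^{-1/44}$ for every $L>0$ and every error density with $\IE(U)<\infty$.
\end{prop}

We have not optimised the exponent. What matters is that it does not depend on $g$. Under $V^\circ$ the conclusion of Theorem \ref{thm:ss} thus fails for errors with finite mean, and that of Theorem \ref{thm:os} fails for $\gamma>43s+1/2$.

\begin{rem}
The copulas $V^*$ and $V^\circ$ are constructed for the purpose, and their estimators use the copula. We do not claim a gain for standard parametric families. Theorem \ref{thm:os} does not cover $s<1$, $\gamma<1$, or transitions with a singular part, such as the Gamma autoregression simulated in \cite{BP}. The powers of $\log\log n$ in Theorems \ref{thm:fast} and \ref{thm:ss} do not match.
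\end{rem}

\section{Appendix}\label{sec:app}

\subsection{Useful inequalities}

We write $H^a$ for the $\IL^2$-Sobolev space of order $a$ on $\IR$. For a bounded operator $T$ between Hilbert spaces, $\sigma_1(T)\ge\sigma_2(T)\ge\dots$ are its approximation numbers, which are the singular values if $T$ is compact.

\begin{lem}[\cite{Carl,ET}]\label{lem:carl}
Let $a\ge0$.
\begin{enumerate}
\item[(i)] If $\sigma_j(T)\le Cj^{-a}$ for all $j$, then for all $j$ the image of the unit ball is covered by $2^{j-1}$ balls of radius $C'j^{-a}$, where $C'$ depends only on $C$ and $a$.
\item[(ii)] The embedding $\IL^2(0,1)\to H^{-a}$ satisfies $\sigma_j\le C_aj^{-a}$.
\end{enumerate}
\end{lem}

\begin{lem}[{\cite[Lemma 2.9, Theorems 2.5 and 2.2]{Tsybakov}}]\label{lem:tsy}
\leavevmode
\begin{enumerate}
\item[(i)] For $N\ge8$, the cube $\{0,1\}^N$ contains at least $2^{N/8}$ points with pairwise Hamming distances at least $N/8$.
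\item[(ii)] Let $S_0,\dots,S_M$, $M\ge2$, have pairwise distances at least $2\varrho$, and let the laws of the data satisfy $\KL(\IP_j,\IP_0)\le(\log M)/16$. Then every estimator has quadratic risk at least $\varrho^2/4$ at one of them.
\item[(iii)] The same conclusion holds for two hypotheses at distance at least $2\varrho$ whose laws have total variation distance at most $1/2$.
\end{enumerate}
\end{lem}

\subsection{Proofs of Section \ref{sec:minimax}}

\paragraph{Logarithmic scale}
Let $F(z)=1-S(e^z)$. The data are equivalent to $\log Y_j=F^{-1}(V_j)+\log U_j$. We have $\|S-S'\|^2=\int(F-F')^2e^zdz$, and the integral defining $\IW^s(L)$ is a constant multiple of $\|e^{z/2}(1-F)\|_{H^s}^2$. Given $0\ne\psi\in C_c^\infty(0,1)$, $N\in\IN$, $\kappa>0$ and $\theta\in[-1,1]^N$, put
\begin{equation}\label{eq:bump}
\psi_\theta(z):=\varepsilon\sum_{i=1}^N\theta_i\psi(Nz-i+1),\qquad\varepsilon:=\kappa N^{-\max(s,1)}.
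\end{equation}
This function is supported in $[0,1]$. Its derivative is bounded by $C\kappa$, and $\|\psi_\theta\|_{H^s}\le C\kappa$ by interpolation between integer orders.

\paragraph{An expansion of the likelihood}
If $V$ is Markov of order $p$, its consecutive blocks of length $p$ form a Markov chain on $E=(0,1)^p$. Positive upper and lower bounds on the conditional density pass, with other constants, to the transition density of this chain. For lower bounds we may assume that $n$ blocks are observed.

For $y\in\IR^p$ let $G_y$ be multiplication by $w\mapsto\prod_{\nu\le p}\varphi(y_\nu-F^{-1}(w_\nu))$ on $E$. Let $K$ be a Markov operator on $E$ with bounded kernel and let $b_0$ be a bounded initial density. The density of $k$ observed blocks is
\[
\pi_k(y_1,\dots,y_k)=\langle b_0,G_{y_1}KG_{y_2}\cdots KG_{y_k}1\rangle.
\]
Write $\bar\pi_k$ for the case $b_0=1$, and put $\pi_0=\bar\pi_0=1$. Consider a decomposition
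\[
K=\sum_{\alpha=1}^Ma_\alpha\langle b_\alpha,\cdot\rangle+R.
\]
Put $a_0=1$, and let $\mathsf m\ge1$ bound all $|a_\alpha|$ and $|b_\alpha|$, $\alpha\ge1$. For $0\le\alpha,\beta\le M$ and $y\in\IR^{pl}$ define
\begin{equation}\label{eq:T}
T_l^{\alpha\beta}(y):=\langle b_\alpha,G_{y_1}RG_{y_2}\cdots RG_{y_l}a_\beta\rangle
=\int_{E^l}W(v)\prod_{\nu=1}^{pl}\varphi(y_\nu-F^{-1}(v_\nu))\,dv.
\end{equation}
In the last expression $\nu$ runs over the scalar coordinates, $v=(w_1,\dots,w_l)$, and
\[
W(v)=b_\alpha(w_1)r(w_1,w_2)\cdots r(w_{l-1},w_l)a_\beta(w_l),
\]
where $r$ is the kernel of $R$. Note that $W$ does not depend on $F$.

\begin{lem}\label{lem:tele}
Let primes refer to a second distribution function. Then almost everywhere
\[
|\pi_k-\pi_k'|\le\mathsf m^2\sum_{\substack{i\ge0,\ l\ge1\\ i+l\le k}}\ \sum_{\alpha,\beta}\pi_i\otimes|T_l^{\alpha\beta}-T_l'^{\,\alpha\beta}|\otimes\bar\pi'_{k-i-l}.
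\]
\end{lem}

\begin{proof}
Inserting the decomposition of $K$ writes $\pi_k$ as the sum of all products $T_{l_1}^{0\alpha_1}\otimes T_{l_2}^{\alpha_1\alpha_2}\otimes\dots\otimes T_{l_h}^{\alpha_{h-1}0}$ with $l_1+\dots+l_h=k$ and $\alpha_1,\dots,\alpha_{h-1}\ge1$. Telescope each difference of products, keeping unprimed factors on the left and primed factors on the right. Collect the terms in which $T_l^{\alpha\beta}-T_l'^{\,\alpha\beta}$ occupies the blocks $i+1,\dots,i+l$.

For $i\ge1$ the factors on its left add up to $\langle b_0,G_{y_1}K\cdots KG_{y_i}a_\alpha\rangle$, which has modulus at most $\mathsf m\pi_i$. For $i+l<k$ those on its right add up to $\langle b_\beta,G'_{y_{i+l+1}}K\cdots KG'_{y_k}1\rangle$, which has modulus at most $\mathsf m\bar\pi'_{k-i-l}$. In the remaining cases the factor is $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:os} under \textbf{(M)}]
Start from $S_o(x)=(1+x)^{-2}$. On the logarithmic scale it has distribution function $F_o$ with density
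\[
f_o(z)=2e^z(1+e^z)^{-3}\asymp\min(e^z,e^{-2z}).
\]
For $\theta\in\{0,1\}^N$ let $F_\theta=F_o+\psi_\theta$. If $\kappa$ is small, its density lies between $f_o/2$ and $2f_o$. Since $e^{z/2}(1-F_o)$ is a Schwartz function, all $S_\theta$ belong to $\IW^s(L_s)$ for a suitable $L_s$. As $|(\log f_o)'|\le2$, the density of $\log Y_1$ satisfies
\begin{equation}\label{eq:below}
f_\theta*\varphi\ge cf_o.
\end{equation}
Here and below, $*$ is additive convolution. Put
\[
\sH:=\IL^2(\IR,f_o^{-3/2}dz),\qquad\sK:=\IL^2(\IR,f_o^{-1}dy).
\]

Let $2\delta$ be a positive lower bound for the transition density of the block chain. Its transition operator is $\delta\Pi+(1-\delta)K$, where $\Pi$ is integration over $E$ and $K$ is a Markov operator with kernel in $[1/c_*,c_*]$ for some $c_*\ge1$. We apply the expansion to this $K$, with $b_0=1$.

For a partition of $E$ into congruent dyadic cubes $E_1,\dots,E_M$, let $a_\alpha=\Ii_{E_\alpha}$, and let $b_\alpha$ equal, on $E_\beta$, the average of the kernel of $K$ over $E_\alpha\times E_\beta$. Then $\mathsf m=c_*$ is admissible and $|r|\le c_*$. Moreover, $r\to0$ almost everywhere as the partition is refined. Define
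\[
\Delta(\theta,\theta'):=\sum_{l\ge1}C_1^{\,l}\sum_{\alpha,\beta}\big\|T_l^{\alpha\beta}[F_\theta]-T_l^{\alpha\beta}[F_{\theta'}]\big\|_{\sK^{\otimes pl}}.
\]
We use two lemmata, which are proved below.

\begin{lem}\label{lem:kl}
There is a choice of $C_1$, independent of the partition, such that $\Delta(\theta,\theta')\le\delta/4$ implies $\KL(\IP_{\theta'},\IP_\theta)\le Cn\Delta(\theta,\theta')^2$ for the laws of the data.
\end{lem}

\begin{lem}\label{lem:fact}
There are a partition and a Hilbert space operator $\mathbf T$ with $\sigma_j(\mathbf T)\le Cj^{1-\gamma}$, both independent of $N$ and $\kappa$, with the following property. To each $\theta$ one can attach a vector $\Xi(\theta)$ such that
\[
\|\Xi(\theta)\|\le C\varepsilon,\qquad\Delta(\theta,\theta')\le C\|\mathbf T\Xi(\theta)-\mathbf T\Xi(\theta')\|,
\]
with constants independent of $N$ and $\kappa$.
\end{lem}

Take $N=\max(32,\lceil n^{1/(2s+2\gamma-1)}\rceil)$ and the set of Lemma \ref{lem:tsy}(i). By Lemma \ref{lem:carl}(i) with $j=\lceil N/16\rceil$, the vectors $\mathbf T\Xi(\theta)$ lie in at most $2^{N/16}$ balls of radius $C\varepsilon N^{1-\gamma}$. One of these balls contains the images of a subset $\Theta$ with at least $2^{N/16}$ elements.

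For distinct $\theta,\theta'\in\Theta$ and small $\kappa$ we have $\Delta(\theta,\theta')\le C\kappa N^{1-s-\gamma}\le\delta/4$. Therefore
\[
\KL(\IP_{\theta'},\IP_\theta)\le C\kappa^2nN^{2-2s-2\gamma}\le C\kappa^2N,
\qquad
\|S_\theta-S_{\theta'}\|^2\ge\tfrac18\kappa^2\|\psi\|_2^2N^{-2s}.
\]
For small $\kappa$ the first bound is at most $\log(|\Theta|-1)/16$. Lemma \ref{lem:tsy}(ii) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:os} under \textbf{(N)}]
By the spectral condition we can write $Z_j=A_j+\tau Z_j'$, with $\tau>0$ and $Z_j'$ i.i.d.\ standard normal and independent of $(A_j)$. We disclose $(A_j)$ to the statistician.

Let $x:\IR\to\IR$ be smooth with $x'>0$, $x(z)=z$ for $z\ge-1$ and $x(z)=-|z|^{1/3}$ for $z\le-8$. Put $m=\lceil\gamma\rceil$. Define the Thue-Morse signs $\varsigma_k$ by $\sum_{k<2^m}\varsigma_kt^k=\prod_{i<m}(1-t^{2^i})$, and in \eqref{eq:bump} take
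\[
\psi(z)=\sum_{k<2^m}\varsigma_k\psi_o(2^mz-k),\qquad0\ne\psi_o\in C_c^\infty(0,1).
\]
For $\theta\in\{-1,1\}^N$ let $F_\theta=\Phi(x+\psi_\theta)$. For small $\kappa$ this is a distribution function. The $k$-th derivative of $F_\theta-\Phi(x)$ is $O(\varepsilon N^k)$, so $S_\theta\in\IW^s(L_s)$. Points at Hamming distance at least $N/8$ give $\|S_\theta-S_{\theta'}\|^2\ge c\varepsilon^2$.

Given $(A_j)$, the observations are independent. If $A_j=a$, then $\log X_j$ has distribution function $\Phi((x+\psi_\theta-a)/\tau)$. Since $(t-a)^2\le\frac32a^2+3t^2$, the conditional density of $\log X_j$, and hence that of $\log Y_j$, is at least $ce^{-3a^2/(4\tau^2)}e^y$ on each half line $y\le y_o$.

Let $d_a$ be the difference of the conditional distribution functions of $\log X_j$ under $\theta$ and $\theta'$. It is supported in $[0,1]$. As $U$ is bounded, $(d_a*\varphi)'$ is supported in a half line as above. Plancherel's identity and \textbf{[G2]} with $b=-1/2$ show that the conditional $\chi^2$-divergence of one observation is at most
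\begin{equation}\label{eq:chiN}
Ce^{3a^2/(4\tau^2)}\|d_a\|_{H^{1-\gamma}}^2.
\end{equation}
Put $\Lambda_a(z,t)=\Phi((z+t-a)/\tau)-\Phi((z-t-a)/\tau)$, which is odd in $t$. For $z\in[0,1]$ and $|t|\le1$, its $z$-derivatives of orders $0,\dots,m$ are bounded by $C|t|e^{-3a^2/(8\tau^2)}$. On a cell $I=[z_i,z_i+1/N]$ where $\theta$ and $\theta'$ differ, and with $h=2^{-m}/N$, every test function $\chi$ satisfies
\[
\int_I\chi d_a=\pm h\int_0^1\sum_{k<2^m}\varsigma_k\big(\chi\,\Lambda_a(\cdot,\varepsilon\psi_o(w))\big)(z_i+(w+k)h)\,dw.
\]
The sum is a finite difference of order $m$, so it is bounded by $Ch^{m-1}\int_I|(\chi\Lambda_a)^{(m)}|$. Summing over the cells gives $\|d_a\|_{H^{-m}}\le C\varepsilon N^{-m}e^{-3a^2/(8\tau^2)}$. The same bound holds with $0$ in place of $m$.

By interpolation, \eqref{eq:chiN} is at most $C\varepsilon^2N^{2-2\gamma}$, uniformly in $a$. With $N$ as in the previous proof, all Kullback-Leibler divergences are at most $C\kappa^2N$. Lemma \ref{lem:tsy}(i) and (ii) complete the proof.
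\end{proof}

\paragraph{Proofs of the lemmata}

\begin{proof}[Proof of Lemma \ref{lem:kl}]
Write $\Delta=\Delta(\theta,\theta')$ and $x_k^2=\int(\pi_k-\pi'_k)^2/\pi_k$, with $x_0=0$. Replace $K$ by its minorant $\Pi/c_*$ in the at most $l+1$ transitions adjacent to the blocks $i+1,\dots,i+l$. With \eqref{eq:below} this gives
\[
\pi_k\ge c^{\,l}\,\pi_i\otimes f_o^{\otimes pl}\otimes\pi_{k-i-l}.
\]
Here $\bar\pi'=\pi'$, and $\int\pi_j'^{\,2}/\pi_j=1+x_j^2$. So the term $(i,l,\alpha,\beta)$ in Lemma \ref{lem:tele} has norm in $\IL^2(1/\pi_k)$ at most
\[
c_*^2c^{-l/2}\,\|T_l^{\alpha\beta}-T_l'^{\,\alpha\beta}\|_{\sK^{\otimes pl}}\,(1+x_{k-i-l}).
\]
Take $C_1=c_*^2c^{-1/2}$. Minkowski's inequality yields $x_k\le\Delta\sum_{j<k}(1+x_j)$. By induction,
\[
x_k\le(1+\Delta)^k-1\le k\Delta(1+\Delta)^k.
\]

The stationary block chain can be generated with i.i.d.\ coins indexed by $\IZ$. With probability $\delta$ the next state is uniform, and otherwise it is drawn from $K$. We disclose the coins, whose law does not depend on $\theta$, and all observations in the regeneration cycles that meet $\{1,\dots,n\}$. Given the coins, the cycles are independent, and a cycle of length $k$ has density $\pi_k$. The expected number of such cycles of length $k$ is at most $(n+k)(1-\delta)^{k-1}$. Hence
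\[
\KL(\IP_{\theta'},\IP_\theta)\le\sum_{k\ge1}(n+k)(1-\delta)^{k-1}k^2\Delta^2(1+\delta/4)^{2k}\le Cn\Delta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fact}]
\emph{Two operators.} Define $A,B:\sH\to\sK$ by
\[
Af=f*\varphi,\qquad Bf=((\Ii_{[0,1]}f)*\varphi)'.
\]
Since $1/f_o\asymp e^{-y}+e^{2y}$, Plancherel's identity and \textbf{[G2]} give
\[
\|Af\|_\sK^2\le C\sum_{b\in\{-1/2,1\}}\|e^{bz}f\|^2_{H^{-\gamma}},\qquad
\|Bf\|_\sK^2\le C\sum_{b\in\{-1/2,1\}}\|e^{bz}\Ii_{[0,1]}f\|^2_{H^{1-\gamma}}.
\]
Lemma \ref{lem:carl}(ii) yields $\sigma_j(B)\le Cj^{1-\gamma}$. Further, $e^{bz}f_o^{3/4}\le Ce^{-|z|/4}$, so $\sigma_j(A\Ii_{[i,i+1]})\le Ce^{-|i|/4}j^{-\gamma}$ for $i\in\IZ$. Summing over $i$ shows that $A$ is bounded and that $\sum_j\sigma_j(A)^q<\infty$ for every $q>1/\gamma$.

For $1\le\nu\le pl$ and a constant $\rho\in(0,1)$ let
\[
A_{l,\nu}:=A^{\otimes(\nu-1)}\otimes B\otimes A^{\otimes(pl-\nu)},\qquad
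\mathbf T:=\bigoplus_{l,\nu,\alpha,\beta}\rho^{\,l}A_{l,\nu}.
\]
If $\gamma=1$, choose $\rho$ with $\rho\|A\|^p\le1$. Then $\mathbf T$ is bounded, as required.

If $\gamma>1$, put $q=1/(\gamma-1)$ and $\Sigma=\sum_j\sigma_j(A)^q<\infty$. The operator $B$ has at most $Ct^{-q}$ singular values above $t$, for every $t>0$. Singular values of a tensor product are products of singular values. Hence $\rho^lA_{l,\nu}$ has at most $Ct^{-q}\rho^{ql}\Sigma^{pl-1}$ singular values above $t$. Choose $\rho$ with $\rho^q\Sigma^p\le1/2$. Then $\mathbf T$ has at most $C(M+1)^2t^{-q}$ singular values above $t$, which means $\sigma_j(\mathbf T)\le C_Mj^{1-\gamma}$. In both cases $\rho$ does not depend on the partition.

\emph{Factorisation.} For $\lambda\in[0,1]$ let $F_\lambda=F_o+\lambda\psi_\theta$, with density $f_\lambda$ and inverse $h_\lambda$. Then $\partial_\lambda h_\lambda=-(\psi_\theta/f_\lambda)\circ h_\lambda$. Integrate \eqref{eq:T} against a smooth test function, differentiate in $\lambda$, substitute $z_i=h_\lambda(v_i)$ and integrate over $\lambda$. The weight $W$ is never differentiated, and we obtain
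\[
T_l^{\alpha\beta}[F_\theta]-T_l^{\alpha\beta}[F_o]=\sum_{\nu=1}^{pl}A_{l,\nu}\,\xi_{l,\nu}^{\alpha\beta}(\theta),
\]
where
\[
\xi_{l,\nu}^{\alpha\beta}(\theta)(z)=\int_0^1W\big(F_\lambda(z_1),\dots,F_\lambda(z_{pl})\big)\,\psi_\theta(z_\nu)\prod_{i\ne\nu}f_\lambda(z_i)\,d\lambda.
\]

\emph{Size of the inputs.} Put $\mu(v)=f_o(F_o^{-1}(v))^{-1/2}$, so that $\int_0^1\mu=\int f_o^{1/2}<\infty$. We have $|\psi_\theta|\le C\varepsilon f_\lambda$. We also have $(f_\lambda f_o^{-3/2})\circ h_\lambda\le C\mu$, because $h_\lambda(v)$ and $F_o^{-1}(v)$ either coincide or both lie in $[0,1]$. Let $\bar\mu=\mu^{\otimes p}$ on $E$. Substituting back gives
\[
\|\xi_{l,\nu}^{\alpha\beta}(\theta)\|^2_{\sH^{\otimes pl}}
\le C^l\varepsilon^2\int_{E^l}\prod_{i<l}r(w_i,w_{i+1})^2\prod_{i\le l}\bar\mu(w_i)\,dw.
\]
The integral equals $\langle\bar\mu^{1/2},J^{l-1}\bar\mu^{1/2}\rangle$, where $J$ has kernel $\bar\mu(w)^{1/2}r(w,w')^2\bar\mu(w')^{1/2}$. By dominated convergence, the Hilbert-Schmidt norm of $J$ tends to zero as the partition is refined. So for each $\eta>0$ there is a partition with
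\[
\|\xi_{l,\nu}^{\alpha\beta}(\theta)\|\le C_2^{\,l}\eta^{l-1}\varepsilon,
\]
where $C_2$ does not depend on $\eta$. Fix such a partition for $\eta=\rho/(4C_1C_2)$, and set
\[
\Xi(\theta):=\big((2C_1/\rho)^l\,\xi_{l,\nu}^{\alpha\beta}(\theta)\big)_{l,\nu,\alpha,\beta}.
\]
Then $\|\Xi(\theta)\|^2\le(M+1)^2\eta^{-2}\varepsilon^2\sum_lpl\,4^{-l}$. Finally, $\Delta(\theta,\theta')$ is at most the sum of the norms of the components of $\mathbf T\Xi(\theta)-\mathbf T\Xi(\theta')$, weighted by $2^{-l}$. The Cauchy-Schwarz inequality gives the second claim.
\end{proof}

\subsection{Proofs of Section \ref{sec:fast}}

For $S\in\IS(L)$ put $u=Q^{1/2}$. This function is non-negative and non-decreasing on $(0,1)$, with $\|u\|_2^2\le L$. Let
\[
u_m:=\int_0^1u(v)\cos(\pi mv)dv,\qquad D:=|u_1|,\qquad e_m(v):=\sqrt2\cos(\pi mv).
\]
For $m,m'\ge1$,
\begin{equation}\label{eq:cos}
\langle e_m,ue_{m'}\rangle=u_{|m-m'|}+u_{m+m'}.
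\end{equation}
The functions $e_\pm:=e_1\pm e_2$ are orthogonal. The next lemma, proved at the end, collects what we need from monotonicity.

\begin{lem}\label{lem:mono}
With constants depending only on $L$:
\begin{enumerate}
\item[(i)] $u_1\le0$, and $|u_m|\le\min(D,\sqrt{L/m})$ for $m\ge1$;
\item[(ii)] $\Gamma:=\langle u,e_+\rangle\langle u,e_-\rangle\ge cD^{10}$;
\item[(iii)] from numbers $\widehat u_0,\dots,\widehat u_{N-1}$ one can measurably select $\widehat S\in\IS(L)$ such that $\|\widehat S-S\|^2\le CN^{-1/2}$ whenever $\max_{m<N}|\widehat u_m-u_m|\le N^{-2}$. In any case $\|\widehat S-S\|^2\le2L$.
\end{enumerate}
\end{lem}

Below we write $\widetilde Y_j=Y_j^{1/2}/\IE(U^{1/2})$. Given $V$, these variables are independent with means $u(V_j)$.

\begin{proof}[Proof of Theorem \ref{thm:fast}]
\emph{The copula.} Fix $j_o\ge40$. For each \emph{level} $j\ge j_o$ put $\ell=2^j$ and $N=N_j=2^\ell$, so that $N_{j+1}=N_j^2$. To an integer $0\le m<N$ with binary digits $m_1,\dots,m_\ell$ attach the word
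\[
(d_1,\dots,d_k):=\begin{cases}(3j,\ 3j+m_1,\dots,3j+m_\ell,\ 3j+2),&m\ge1,\quad k=\ell+2,\\
(3j,\dots,3j,\ 3j+2),&m=0,\quad k=\ell+1.\end{cases}
\]
No word is a final segment of another, and $3j+2$ occurs only in the last place.

The \emph{route} of $m$ consists of $k$ disjoint directed paths, called \emph{strands}, with $d_1,\dots,d_k$ edges. We label the vertices by functions.
\begin{itemize}
\item The first vertex of the first strand is $e_+$, and the last vertex of the last strand is $e_-$.
\item Every other vertex that is not the first of its strand is $e_\omega$, with a frequency $\omega$ of its own, chosen among the multiples of $N^{100}$ in $[N^{100},N^{102}]$.
\item If a strand ends in $e_\omega$, the next strand of the route starts in $e_{\omega+1}$. The exception is the second strand of a route $m\ge1$, which starts in $e_{\omega+m}$.
\end{itemize}
This is possible because level $j$ has at most $N^2$ vertices. Apart from the repeated labels $e_\pm$, the labels of all levels are mutually orthogonal.

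Let $r(v,v')$ be the sum, over all edges $x\to x'$ of all levels, of $w_d\,x(v)x'(v')$. Here $d\in\{3j,3j+1,3j+2\}$ is the length of the strand containing the edge, and $w_d:=N_j^{-d}$. Level $j$ contributes at most $C_aN_j^{2-3j+102a}$ to the $C^a$-norm of $r$. So $r\in C^\infty$, and $\|r\|_\infty\le\epsilon$ if $j_o$ is large. As $r$ integrates to zero in each variable, $c^*=1+r$ is the transition density of a stationary chain $V^*$ with uniform marginals. Its operator is $K=\Pi+R$, where $R$ has kernel $r$ and $\Pi R=R\Pi=0$.

\emph{The statistics.} Given $n$, let $j$ be the largest level with $N^{50j^2\ell}\le n$. Then
\begin{equation}\label{eq:level}
\log N\ge c\sqrt{\log n}/\log\log n.
\end{equation}
For $m<N$ with word $(d_1,\dots,d_k)$ define
\[
\kappa_m:=N^{d_1^2+\dots+d_k^2}\,\langle u,R^{d_1}uR^{d_2}u\cdots uR^{d_k}u\rangle,
\]
where the inner copies of $u$ act by multiplication. The key to the proof is the following lemma.

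\begin{lem}\label{lem:route}
Put $\bar u_0=1$ and $\bar u_m=u_m$ for $m\ge1$. For large $j$, uniformly in $S\in\IS(L)$ and $m<N$,
\[
|\kappa_m-\Gamma u_1^\ell\bar u_m|\le CN^{-37}(D+N^{-39})^{\ell-1}.
\]
\end{lem}

Put $t_i=d_1+\dots+d_i$, with $t_0=0$. Since $R^d=K^d-\Pi$, the scalar product in $\kappa_m$ is a signed sum of $2^k$ products of the moments
\[
\IE\Big(\prod_{i=a}^b\widetilde Y_{t_i}\Big),\qquad0\le a\le b\le k,
\]
one product for each partition of $\{0,\dots,k\}$ into intervals. We estimate each moment by its time average and obtain $\widehat\kappa_m$ by substitution. We estimate $u_0$ by the average $\widehat u_0$ of the $\widetilde Y_i$.

The $d$-step transition density differs from $1$ by at most $2^{-d}$. So each moment is at most $C^{b-a+1}$, and each time average has variance at most $C^kt_k/n$. Note that $C^k$ is bounded by a fixed power of $N$, and that $N=n^{o(1)}$. By Chebyshev's inequality, all these averages are within $n^{-1/4}$ of their means with probability at least $1-1/N$, for large $n$. Since $\sum d_i^2\le10j^2\ell$, on this event
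\[
|\widehat u_0-u_0|\le N^{-2},\qquad
\max_{m<N}|\widehat\kappa_m-\kappa_m|\le C^kN^{10j^2\ell}n^{-1/4}\le N^{-4\ell}.
\]

\emph{The estimator.} For $1\le m<N$ put $\widehat u_m=\widehat\kappa_m/\widehat\kappa_0$ if $|\widehat\kappa_0|\ge N^{-5\ell/2}$, and $\widehat u_m=0$ otherwise. On the above event and for large $n$, Lemmata \ref{lem:mono} and \ref{lem:route} give the following.
\begin{itemize}
\item If $D<N^{-3}$, then $|\widehat\kappa_0|\le CN^{4-3\ell}$. So $\widehat u_m=0$, and $|\widehat u_m-u_m|\le D$.
\item If $D\ge N^{-3}$, then $\widehat\kappa_m=\Gamma u_1^\ell(\bar u_m+O(N^{-4}))$ for all $m<N$. If the threshold is reached, $|\widehat u_m-u_m|\le CN^{-4}$. It is reached when $D\ge N^{-2}$, since then $\Gamma D^\ell\ge cN^{-20-2\ell}$. So if it is not reached, $|\widehat u_m-u_m|\le D<N^{-2}$.
\end{itemize}
In all cases $\max_{m<N}|\widehat u_m-u_m|\le N^{-2}$. Lemma \ref{lem:mono}(iii) yields an estimator with risk at most $CN^{-1/2}$, and \eqref{eq:level} completes the proof.
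\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ss}]
Let $K$ be the transition operator of the block chain and $b_0$ its stationary density. Both the kernel of $K$ and $b_0$ are bounded by some $c_*\ge1$. Put
\[
\lambda=\sqrt{\log n\log\log n},\qquad\eta=e^{-\lambda},\qquad l_*=\lceil3\log n/\lambda\rceil.
\]
Let $b_1,\dots,b_M$ be the right singular functions of $K$ on $\IL^2(E)$ with singular value above $\eta$, and put $a_\alpha=Kb_\alpha$. Then $\|R\|\le\eta$. As $K$ has Hilbert-Schmidt norm at most $c_*$, we have $M\le c_*^2\eta^{-2}$ and $\|r\|_2\le c_*$. Thus the weights in \eqref{eq:T} satisfy $\|W\|_1\le c_*^{l+1}$. Since $K$ and its adjoint map the unit ball of $\IL^2$ to functions bounded by $c_*$, we may take $\mathsf m=c_*/\eta$.

Let $F_o$ now be a distribution function with a smooth density that is supported in $[-1,2]$ and positive on $[0,1]$. For $\theta$ in the Euclidean unit sphere of $\IR^N$ let $F_\theta=F_o+\psi_\theta$. For small $\kappa$ these hypotheses lie in $\IW^s(L_s)$.

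\emph{Long blocks.} We have $\int\sup_{z\in[-1,2]}\varphi(y-z)dy\le1+3\|\varphi'\|_1$. Taking operator norms in \eqref{eq:T} gives $\|T_l^{\alpha\beta}\|_1\le C^l\eta^{l-1}$. Hence
\begin{equation}\label{eq:long}
\sum_{l>l_*}\|T_l^{\alpha\beta}[F_\theta]\|_1\le n^{-3+o(1)}.
\end{equation}

\emph{Short blocks.} Let $J=\lceil3\log n\rceil$, and divide $[-1,2]$ into equal intervals of length between $(1+J)^{-b}/(2e)$ and $(1+J)^{-b}/e$. Expand the $\IL^1$-valued map $z\mapsto\varphi(\cdot-z)$ to order $J-1$ on each interval. By \textbf{[G3]} we obtain $d\le(\log n)^C$ piecewise polynomials $\chi_i$ and functions $\varphi_i\in\IL^1(\IR)$ with
\[
\sup_{z\in[-1,2]}\Big\|\varphi(\cdot-z)-\sum_{i\le d}\chi_i(z)\varphi_i\Big\|_1\le e^{-J}\le n^{-3}.
\]
Insert this in \eqref{eq:T} for $l\le l_*$. Up to an $\IL^1$-error of at most $c_*^{l+1}((1+n^{-3})^{pl}-1)\le n^{-3+o(1)}$, the function $T_l^{\alpha\beta}[F_\theta]$ is determined by the numbers
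\[
\int W(v)\prod_{\nu=1}^{pl}\chi_{i_\nu}(F_\theta^{-1}(v_\nu))\,dv,\qquad i_1,\dots,i_{pl}\le d.
\]
These numbers are continuous in $\theta$ by dominated convergence. Over all $l\le l_*$ and all $\alpha,\beta$ there are at most $(M+1)^2l_*d^{pl_*}\le e^{C\lambda}$ of them, whatever the value of $N$.

Let $N$ exceed their number by one. By the Borsuk-Ulam theorem, there is a point $\theta$ of the sphere at which all of them take the same values as at $-\theta$. Lemma \ref{lem:tele} and \eqref{eq:long} then give
\[
\|\pi_n[F_\theta]-\pi_n[F_{-\theta}]\|_1\le n\,\mathsf m^2(M+1)^2n^{-3+o(1)}\to0.
\]
On the other hand, $\|S_\theta-S_{-\theta}\|^2\ge4\varepsilon^2\|\psi\|_2^2/N\ge e^{-C\lambda}$. We conclude with Lemma \ref{lem:tsy}(iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:beta}]
Give the integers i.i.d.\ labels, equal to each of $m$ and $-m$ with probability $1/(2m(m+1))$, $m\ge1$. Pair $t$ with $t+m$ if their labels are $m$ and $-m$, respectively. Each time belongs to at most one pair. Given the labels, let such a pair $(V_t,V_{t+m})$ have density $1+\cos(\pi v)\cos(\pi mv')$ and let unpaired values be uniform, all independently. This defines $V^\circ$.

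With $\epsilon_m=(2m(m+1))^{-2}$ we have
\[
\Cov(\widetilde Y_0,\widetilde Y_m)=\epsilon_mu_1u_m.
\]
Consider a gap of length $k$, and replace the values of all pairs that cross its midpoint by fresh uniform variables. The two halves of the process become independent. A value outside the gap is changed with probability at most $\sum_{m\ge k/2}m\epsilon_m=O(k^{-2})$. This bounds the $\beta$-mixing coefficients.

Given the labels, each product $\widetilde Y_t\widetilde Y_{t+m}$ has bounded second moment and is independent of all but a bounded number of the other products at lag $m$. Its conditional mean is bounded and depends only on the labels at $t$ and $t+m$. So the time average of these products has variance at most $C/n$, uniformly in $m\le n/2$. The same holds for the average $\widehat u_0$ of the $\widetilde Y_t$.

Let $N=\lfloor n^{1/22}\rfloor$. Subtract $\widehat u_0^2$ from the time average at lag $m$ and divide by $\epsilon_m$, to obtain $\widehat p_m$. With probability at least $1-CN^{21}/n\ge1-C/N$,
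\[
|\widehat u_0-u_0|\le N^{-2},\qquad|\widehat p_m-u_1u_m|\le N^{-6}\quad\text{for }1\le m<N.
\]
On this event $\widehat D=\max(\widehat p_1,0)^{1/2}$ is within $N^{-3}$ of $D$. Put $\widehat u_m=-\widehat p_m/\widehat D$ if $\widehat D\ge N^{-2}/2$, and $\widehat u_m=0$ otherwise. Lemma \ref{lem:mono}(i) gives $|\widehat u_m-u_m|\le N^{-2}$ for large $n$. By Lemma \ref{lem:mono}(iii) the risk is at most $CN^{-1/2}$.
\end{proof}

\paragraph{Proofs of the lemmata}

\begin{proof}[Proof of Lemma \ref{lem:mono}]
Let $\varrho(v)=\min(v,1-v)$. For $\eta\le1/2$,
\begin{equation}\label{eq:tail}
\int\min(\varrho,\eta)\,du\le\int_{1-\eta}^1u(v)dv\le\sqrt{L\eta}.
\end{equation}

(i) Integration by parts gives $u_m=-(\pi m)^{-1}\int\sin(\pi mv)\,du(v)$. Now use $|\sin(\pi mv)|\le m\sin(\pi v)$ for the first bound, and \eqref{eq:tail} with $\eta=1/(\pi m)$ for the second.

(ii) We have
\[
-\langle u,e_\pm\rangle=\frac{\sqrt2}\pi\int\sin(\pi v)(1\pm\cos(\pi v))\,du(v)\ge\int\varrho^3du.
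\]
By \eqref{eq:tail}, $D\le\int\varrho\,du\le\sqrt{L\eta}+\eta^{-2}\int\varrho^3du$. The choice $\eta=D^2/(4L)$ gives $\int\varrho^3du\ge D^5/(32L^2)$.

(iii) Fix a countable subset of $\IS(L)$ whose vectors of the first $N$ coefficients are dense among those of $\IS(L)$. Let $\widehat S$ be its first element with all these coefficients within $2N^{-2}$ of the $\widehat u_m$, and a fixed element if there is none. Let $\tilde u^2$ be the quantile function of $\widehat S$. Since $S=\int_0^1\Ii_{(0,u(v)^2)}dv$, Minkowski's inequality gives
\[
\|\widehat S-S\|^2\le\Big(\int_0^1|\tilde u^2-u^2|^{1/2}\Big)^2\le2\sqrt L\,\|\tilde u-u\|_1.
\]
By monotonicity and \eqref{eq:tail}, the even periodic extensions of $u$ and $\tilde u$ have $\IL^1$-modulus of continuity at most $C\sqrt t$. So they differ from their Fej\'er means of degree $N-1$ by at most $CN^{-1/2}$ in $\IL^1$. Under the hypothesis, the two Fej\'er means differ by at most $6/N$. The last claim follows from $\int|\widehat S-S|\le2L$.
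\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:route}]
Call a set of consecutive edges of one strand a \emph{piece}, and denote the first and last vertices of a piece $P$ by $P^{\rm in}$ and $P^{\rm out}$. By orthogonality of the labels,
\[
R^d=\sum_Pw_{d'}^{\,d}\,P^{\rm in}\langle P^{\rm out},\cdot\rangle,
\]
where $P$ runs over the pieces with $d$ edges and $d'\ge d$ is the length of the strand of $P$. Put $\omega(P)=(w_{d'}/w_d)^d$. Then
\begin{equation}\label{eq:paths}
\kappa_m=\sum_{P_1,\dots,P_k}\langle u,P_1^{\rm in}\rangle\prod_{i<k}\langle P_i^{\rm out},uP_{i+1}^{\rm in}\rangle\,\langle P_k^{\rm out},u\rangle\prod_{i\le k}\omega(P_i),
\end{equation}
where $P_i$ has $d_i$ edges. All scalar products are bounded by a constant depending on $L$.

Call $P$ \emph{whole} if $d'=d$, and \emph{partial} otherwise. The whole pieces in \eqref{eq:paths} are strands of level $j$. There are at most $N^2$ of them, and they have $\omega(P)=1$. A partial piece of level $j'\ge j$ has $w_{d'}/w_d\le1/N_{j'}$, so $\omega(P)^{1/2}\le N_{j'}^{-60}$. For each $d_i$ it follows that
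\[
\sum_{P\text{ partial}}\omega(P)^{1/2}\le\sum_{j'\ge j}N_{j'}^{-58}\le2N^{-58}.
\]

Give the step from $P_i$ to $P_{i+1}$, $i<k$, the weight
\[
\omega(P_i)^{1/2}\,|\langle P_i^{\rm out},uP_{i+1}^{\rm in}\rangle|\,\omega(P_{i+1})^{1/2}.
\]
Call the step \emph{regular} if both pieces are whole and are consecutive strands of one route. Put $\zeta=N^{-40}$. Given $P_i$, there is at most one regular step. By \eqref{eq:cos} and Lemma \ref{lem:mono}(i), its weight is at most $D+\zeta$ for large $j$.

The other steps from $P_i$ have total weight at most $\zeta$. If $P_i$ is partial, their total is at most $CN^{-60}N^2$. If $P_i$ is whole, it is not the last strand of a route, because $d_i\ne3j+2$. So it ends at a frequency that is a positive multiple of $N^{100}$. This frequency is at distance at least $N^{100}/2$ from the frequencies in the first vertex of every strand of level $j$ other than its successor. By \eqref{eq:cos} and Lemma \ref{lem:mono}(i), the total is at most $CN^2N^{-50}+CN^{-58}$.

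Summing also over $P_1$, the terms of \eqref{eq:paths} with at least one irregular step contribute at most
\[
CN^2\big((D+2\zeta)^{k-1}-(D+\zeta)^{k-1}\big)\le CN^2k\zeta(D+2\zeta)^{\ell-1}.
\]
A term with only regular steps consists of consecutive strands of one route, and it includes the last strand because $d_k=3j+2$. As no word is a final segment of another, it is the entire route of $m$. By \eqref{eq:cos}, this term equals $\Gamma$ times $\ell$ factors $u_1+O(N^{-50})$ and, if $m\ge1$, one further factor $u_m+O(N^{-50})$. It differs from $\Gamma u_1^\ell\bar u_m$ by at most $Ck\zeta(D+\zeta)^{\ell-1}$. Since $k\le N$, the lemma follows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Anevski} D. Anevski. Deconvolution under monotonicity assumptions for dependent data. arXiv:2612.04569, 2026.
\bibitem{BG} D. Belomestny and A. Goldenshluger. Nonparametric density estimation from observations with multiplicative measurement errors. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56, 2020.
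\bibitem{BCJ} S. Brenner Miguel, F. Comte and J. Johannes. Spectral cut-off regularisation for density estimation under multiplicative measurement errors. \emph{Electron. J. Stat.} 15, 2021.
\bibitem{BJS} S. Brenner Miguel, J. Johannes and M. Siebel. Multiplicative deconvolution under unknown error distribution. arXiv:2308.08423, 2023.
\bibitem{BP} S. Brenner Miguel and N. Phandoidaen. Multiplicative deconvolution in survival analysis under dependency. arXiv:2107.05267, 2021.
\bibitem{Carl} B. Carl. Entropy numbers, $s$-numbers, and eigenvalue problems. \emph{J. Funct. Anal.} 41, 1981.
\bibitem{CH} R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.} 83, 1988.
\bibitem{CF} X. Chen and Y. Fan. Estimation of copula-based semiparametric time series models. \emph{J. Econometrics} 130, 2006.
\bibitem{CDT} F. Comte, J. Dedecker and M. L. Taupin. Adaptive density deconvolution with dependent inputs. \emph{Math. Methods Statist.} 17, 2008.
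\bibitem{DNO} W. F. Darsow, B. Nguyen and E. T. Olsen. Copulas and Markov processes. \emph{Illinois J. Math.} 36, 1992.
\bibitem{DHM} R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
\bibitem{DMR} R. Douc, \'E. Moulines and T. Ryd\'en. Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. \emph{Ann. Statist.} 32, 2004.
\bibitem{ET} D. E. Edmunds and H. Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.
\bibitem{Fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1991.
\bibitem{GLL} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50, 2022.
\bibitem{KRS} H. Koch, A. R\"uland and M. Salo. On instability mechanisms for inverse problems. \emph{Ars Inven. Anal.}, 2021.
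\bibitem{Kulik} R. Kulik. Nonparametric deconvolution problem for dependent sequences. \emph{Electron. J. Stat.} 2, 2008.
\bibitem{LN} S. P. Lalley and A. B. Nobel. Denoising deterministic time series. arXiv:nlin/0604052, 2006.
\bibitem{MS} R. Maillet and G. Szymanski. Estimation of the invariant measure of a multidimensional diffusion from noisy observations. arXiv:2404.12181, 2024.
\bibitem{Mandache} N. Mandache. Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems} 17, 2001.
\bibitem{Masry} E. Masry. Multivariate probability density deconvolution for stationary random processes. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{Nummelin} E. Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.
\bibitem{SW} R. Speicher and R. Woroudi. Boolean convolution. In \emph{Free Probability Theory}, Fields Inst. Commun. 12, 1997.
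\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
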